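# The Cost of an Unknown Column Graph in Sparse Matrix Graphical Models

Claude

*Autonomous unpublished manuscript*

A sample of $n$ matrix normal observations with $p$ rows and $q$ columns is usually credited with an effective sample size of $nq$ for the row graph. We ask how much of this survives when the column graph is unknown, and obtain exact local minimax constants for a row partial correlation. When $np$ is below an explicit multiple of $\log q$, treating the columns as independent is efficient for every well-conditioned column correlation matrix $\Psi$. For stationary columns in unknown order, with innovation variance $v$, the effective sample size jumps from $nq^2/\operatorname{tr}(\Psi^2)$ to $nq$ at $np\log(1/v)=2\log q$. For clustered columns it is a step function of $np/\log q$, determined by the principal partitions of the log-determinant. Over column graphs of average degree at most $s$, the full value $nq$ is attainable if and only if $s\log q=o(np)$.

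KEY WORDS: Broken sample; Effective sample size; Local asymptotic minimax; Matrix-variate normal distribution; Principal partition.

## 1. INTRODUCTION

In many matrix-valued datasets, one direction is of scientific interest and dependence along the other is a nuisance. Two situations are typical:

- An expression study relates a few tissues through thousands of genes. The genes serve as replicates, although they form correlated groups of unknown membership.
- A study of option prices relates a few maturities through many firms. The firms serve as replicates, although they are linked by an unknown network.

We take the rows as the direction of interest. Let $X_1,\ldots,X_n$ be independent $p\times q$ matrices with

$$\operatorname{vec}(X_i)\sim N(0,\Psi\otimes\Sigma). \tag{1}$$

The supports of $\Omega=\Sigma^{-1}$ and $\Gamma=\Psi^{-1}$ are the row and column graphs. Leng and Tang (2012) estimated both by penalized likelihood and described $nq$ as the effective sample size for $\Omega$. Their normal limit is stated under $(q+s_2)^2/(np)\to0$, where $s_2$ counts the nonzero off-diagonal entries of $\Gamma$. They also observed that when $n=1$ and $p$ is fixed, the working choice $\Gamma=I$ still gives a consistent estimate. This raises a question. Is ignoring the column graph ever the best one can do, and when does the effective sample size become $nq$?

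Later work has refined the rates and supplied inference procedures. Zhou (2014) obtained rates from as little as one matrix, and Sun and Khare (2025) identified gaps in the original rate proof and gave a corrected result. For procedures that ignore $\Psi$, Efron (2009) and Chen and Liu (2019) found a variance inflation of $\operatorname{tr}(\Psi^2)/q$. Allen and Tibshirani (2012) and Xia and Li (2017) instead decorrelate with an estimate of $\Psi$. These analyses do not say whether any of the inflation is unavoidable.

The closest lower bounds concern the broken sample problem, in which columns form hidden pairs (DeGroot and Goel 1980; Bai and Hsing 2005). Sharp thresholds are known for detecting the dependence (Jiao, Wu, and Xu 2025) and for recovering the pairs (Dai, Cullina, and Kiyavash 2019; Wang et al. 2022). Han, Rigollet, and Stepaniants (2023) gave minimax rates for aligning general covariance matrices. We know of no result, even for pairs, on how efficiency for the row parameters changes across these thresholds.

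We show that the entire inflation is unavoidable when $np$ is below an explicit multiple of $\log q$, even if $\Psi$ is known up to relabeling. We locate the transitions exactly for stationary and for clustered columns. We also replace the sufficient condition $(q+s_2)^2=o(np)$ by a necessary and sufficient one, for efficient inference on an edge.

Section 2 defines the estimators and Section 3 states the theorems. Section 4 evaluates them in examples, and Section 5 discusses their limits. The Appendix contains the proofs.

## 2. METHOD

The target is the weight of one edge on Fisher's scale,

$$\zeta=\operatorname{artanh}\left(-\omega_{12}/\sqrt{\omega_{11}\omega_{22}}\right).$$

We write $|A|$ for a determinant, $A_B$ for a principal submatrix, and $\#B$ for a cardinality. The estimators are computed as follows.

1. Regress rows 1 and 2 on the other rows by least squares, pooling all $nq$ columns. Let $\hat E_i$ be the $2\times q$ residual matrix of $X_i$.
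2. If $p\ge n$, form a single fold, with rows $3,\ldots,p$ of all matrices as its training sample. Otherwise split the matrices into a fixed number $K\ge2$ of nearly equal folds, and train each on the remaining folds.
3. From a training sample $X'_1,\ldots,X'_{n'}$ with $p'$ rows, compute
$$\tilde\Sigma=\frac1{n'q}\sum_iX'_iX_i'^{\mathrm T},\qquad S=\frac1{n'p'}\sum_iX_i'^{\mathrm T}\tilde\Sigma^{-1}X'_i.$$
Construct a symmetric weight $\hat W$ from $S$, and put $W_i=\hat W$ for every $i$ in that fold.
4. Let $\hat\zeta$ be the Fisher transform of the correlation of $\sum_i\hat E_iW_i\hat E_i^{\mathrm T}$, or zero if this matrix is not positive definite.

Step 2 is cross-fitting in the manner of Schick (1986). Put $d=np$ and $d'=n'p'$. If $d\to\infty$, then $d'/d\ge1-1/K-o(1)$. A weight close to a fixed matrix $W$ gives asymptotic variance $\kappa(W)/(nq)$, where

$$\kappa(W)=\frac{q\operatorname{tr}(W\Psi W\Psi)}{\{\operatorname{tr}(W\Psi)\}^2}\ge1. \tag{2}$$

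We use three kinds of weight. The first is $W_i=I$, which needs no training. The second is block diagonal on a partition $\hat{\mathcal P}$ of the columns that minimizes

$$F_\lambda(\mathcal P;S)=\sum_{B\in\mathcal P}\{\log|S_B|+\lambda(\#B-1)\} \tag{3}$$

among partitions with blocks of size at most $k$. The third is a constrained graphical lasso,

$$\hat W=\arg\min\Big\{\operatorname{tr}(SW)-\log|W|:\ \tau I\preceq W\preceq I/\tau,\ \sum_{j,l}|w_{jl}|\le q\sqrt{s+1}/\tau\Big\}. \tag{4}$$

## 3. ASYMPTOTICS

Limits are taken as $q\to\infty$, with $n\ge1$ and $p\ge2$ either fixed or growing. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Conditions A1 and A2 hold throughout, while A3 and A4 are used only where stated.

A1. $\Psi$ is a correlation matrix with eigenvalues in $[\tau,1/\tau]$, for a constant $\tau\in(0,1)$.

A2. $p^2/(nq)\to0$.

A3. For a constant $v\in(0,1)$, the coordinates of $N(0,\Psi)$ can be ordered so that each has conditional variance at least $v$ given its predecessors.

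A4. For every $\eta>0$ there is a $k$ such that, for large $q$, some partition with blocks of size at most $k$ has $\sum_B\log|\Psi_B|\le q(\log v+\eta)$.

Condition A1 implies A3 with $v=\tau$. Condition A4 says that $v$ is nearly attained within bounded blocks. No condition is placed on the positive definite matrix $\Sigma$.

We say that a class $\mathcal C$ of column matrices has *effective sample size* $nq/\kappa$ if both of the following hold.

(i) Some estimator satisfies $\sqrt{nq/\kappa}\,(\hat\zeta-\zeta)\xrightarrow{d}N(0,1)$ along every sequence of $\Sigma$ and $\Psi\in\mathcal C$.

(ii) For every sequence $\Sigma_0$, every estimator $\tilde\zeta$, and every bounded continuous loss $\ell(x)\ge0$ that is a nondecreasing function of $|x|$,

$$\lim_{H\to\infty}\liminf_{q\to\infty}\ \sup_{\Psi,\Sigma}E\,\ell\{\sqrt{nq/\kappa}\,(\tilde\zeta-\zeta)\}\ge E\,\ell\{N(0,1)\}.$$

The supremum is over $\Psi\in\mathcal C$ and $\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|_F\le H/\sqrt{nq}$.

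Let $\Psi^\pi$ be $\Psi$ with its indices relabeled by a permutation $\pi$, and let $[\Psi]$ be the class of all relabelings. In this class everything about the column graph is known except which column occupies which vertex.

**Theorem 1.** [Efficiency of working independence] Suppose A3 holds and

$$\limsup\frac{np\log(1/v)}{\log q}<2. \tag{5}$$

Then $[\Psi]$ has effective sample size $nq^2/\operatorname{tr}(\Psi^2)$, attained with $W_i=I$.

Theorem 1 applies to every $\Psi$ satisfying A1 whenever $np=o(\log q)$. In the fixed $(n,p)$ setting mentioned by Leng and Tang (2012), the choice $\Gamma=I$ is therefore efficient as well as consistent. The next result shows that the constant 2 cannot be improved.

**Theorem 2.** [Sharp threshold] Suppose A3 and A4 hold and

$$\liminf\frac{np\log(1/v)}{\log q}>2. \tag{6}$$

Then $[\Psi]$ has effective sample size $nq$. It is attained by the weight $\bigoplus_{B\in\hat{\mathcal P}}S_B^{-1}$ with eigenvalues truncated to $[\tau,1/\tau]$, for suitable constants $\lambda,K$ and slowly increasing $k$.

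Under A4 the transition is thus from no gain to full efficiency. Dependence of several strengths produces intermediate values.

Let $R$ be a fixed positive definite $k\times k$ correlation matrix. Since $B\mapsto\log|R_B|$ is submodular, $F_\theta(\cdot\,;R)$ has a unique minimizer $\mathcal P_\theta$ except at no more than $k-1$ critical values of $\theta$. These minimizers coarsen as $\theta$ decreases (Narayanan 1991). They are the principal partitions, which Chan et al. (2016) used for clustering random variables.

Let $\mathcal W_\theta$ be the space of symmetric $k\times k$ matrices $w$ with two properties. First, $w$ is block diagonal on $\mathcal P_\theta$. Second, every bijection between two blocks, possibly the same block, that preserves the entries of $R$ also preserves those of $w$.

**Theorem 3.** [Successive thresholds] Let $\Psi=I_m\otimes R$ and $q=mk$. Suppose $2\log q/(np)\to\theta\in(0,\infty)$, where $\theta$ is not critical. Then $[\Psi]$ has effective sample size

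$$nm\max_{w\in\mathcal W_\theta}\{2\operatorname{tr}(wR)-\operatorname{tr}(wRwR)\}. \tag{7}$$

The partitions have a simple interpretation. Joining $r$ groups of columns requires about $(r-1)\log q$ nats of information to locate them. The data supply $np$ times their Gaussian mutual information, and (3) balances the two. Theorem 3 says that dependence between groups that remain separate cannot be removed by any estimator.

Finally, let $\mathcal C_s$ contain all $\Psi$ satisfying A1 whose inverse has at most $sq$ nonzero off-diagonal entries.

**Theorem 4.** [Exact sparsity condition] Let $s$ be an integer with $1\le s\le q^{\gamma}$, for a constant $\gamma<1$. If $s\log q/(np)\to0$, then $\mathcal C_s$ has effective sample size $nq$, attained with the weight (4). Otherwise no estimator satisfies (i) with $\kappa=1$.

Sparsity of the row graph does not remove these costs. At $\Sigma_0=I$, our lower bounds use row graphs with at most one edge.

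The lower bounds do not follow directly from failure of graph recovery. An estimator might benefit from many uncertain edges at once, and for hidden pairs the dependence is detectable as soon as $np\to\infty$ (Jiao, Wu, and Xu 2025). The proofs address this by separating a little white noise from the data and placing the whole local perturbation of $\Sigma$ in that noise.

## 4. EXAMPLES

*Stationary columns.* Take a stationary sequence with nonconstant spectral density $f\in[\tau,1/\tau]$, scaled to have mean one. By the Kolmogorov–Szegő formula, its successive prediction variances decrease to $v=\exp\{(2\pi)^{-1}\int_{-\pi}^{\pi}\log f\}$. Hence A3 holds, and long intervals give A4.

For $\psi_{jl}=\rho^{|j-l|}$ we have $v=1-\rho^2$ and $\operatorname{tr}(\Psi^2)/q\to(1+\rho^2)/(1-\rho^2)$. With $\rho=0.7$, the value in the simulations of Leng and Tang (2012), the effective sample size jumps from about $0.34nq$ to $nq$ at $np\approx2.97\log q$.

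*Equicorrelated clusters.* By symmetry, $\mathcal P_\theta$ is either all singletons or the whole cluster. The transition occurs at $\theta=-\log|R|/(k-1)$. For $k=10$ and correlation $0.3$, the inflation falls from $1.81$ to $1$ at $np\approx9.5\log q$. Isolated pairs with the same correlation would need $21.2\log q$.

*Nested clusters.* Let $R$ consist of two pairs, with correlation $a$ within pairs and $b$ between them. Put $c=2b/(1+a)$ and suppose $0<c<a<1$. Then $|R|=(1-a^2)^2(1-c^2)$, and only three partitions respect the symmetries of $R$. Table 1 evaluates (7), written as $nq/\kappa$.

Table 1. Nested clusters, with numerical values for $a=0.8$ and $b=0.54$

| Partition | $\kappa$ | Range of $np/\log q$ | Value of $\kappa$ |
|---|---|---|---|
| Singletons | $1+a^2+2b^2$ | below 1.96 | 2.22 |
| Pairs | $2(1+c^2)/(2+c^2)$ | 1.96 to 4.48 | 1.15 |
| Whole cluster | $1$ | above 4.48 | 1 |

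In the middle range, decorrelating each pair gives the larger inflation $1+c^2/2$. The efficient weight also adjusts for the dependence that cannot be located.

## 5. CONCLUSION

An unknown column graph can lower the effective sample size for the row graph by an amount that no estimator avoids. For stationary and clustered columns, the amount and the sample sizes at which it changes are explicit.

The results concern one edge at a time and a well-conditioned $\Psi$. They do not cover the critical values or quantify the width of the transitions. The weight in Theorem 3 uses $R$, and we do not claim that (3) can be minimized in polynomial time. The exact constant over $\mathcal C_s$ when $np\asymp s\log q$ remains open.

## APPENDIX

We write $\langle A,B\rangle=\operatorname{tr}(AB)$, and $c,C$ denote positive constants.

### A.1 Tools for the Upper Bounds

After rescaling rows 1 and 2, their conditional row covariance given the other rows is $AA^{\mathrm T}$, where

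$$A=\begin{pmatrix}e^{\zeta/2}&e^{-\zeta/2}\\ e^{\zeta/2}&-e^{-\zeta/2}\end{pmatrix}.$$

Let $G$ be a positive definite $2\times2$ matrix with correlation $r$. Direct calculation shows that the Fisher transform $z$ of the correlation of $AGA^{\mathrm T}$ satisfies

$$\sinh z=(1-r^2)^{-1/2}\sinh\{\zeta+\tfrac12\log(G_{11}/G_{22})\}. \tag{A.1}$$

Since $|\operatorname{arsinh}(bx)-\operatorname{arsinh}x|\le|\log b|$, we obtain $z=\zeta+\frac12\log(G_{11}/G_{22})+O(r^2)$ as $r\to0$, uniformly in $\zeta$.

**Lemma 1.** Let $W_0$ be nonrandom and symmetric, with $\|W_0\|\le C$ and $\operatorname{tr}(W_0\Psi)\ge cq$. If every fold has $\|\hat W\|\le C$ and $\|\hat W-W_0\|_F^2=o_p(q)$, then $\sqrt{nq/\kappa(W_0)}\,(\hat\zeta-\zeta)\xrightarrow{d}N(0,1)$.

*Proof.* Multiply the true regression errors by $A^{-1}$ and stack them over $i$. This gives independent vectors $e_1,e_2\sim N(0,I_n\otimes\Psi)$. Let $\Pi$ project onto the span of the $p-2$ stacked regressors, and put $D=\bigoplus_iW_i$. The matrix in Step 4 is $AGA^{\mathrm T}$, with $G_{ab}=e_a^{\mathrm T}(I-\Pi)D(I-\Pi)e_b$.

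The errors in a fold are independent of the pair formed by $\Pi$ and that fold's weight. Conditioning one fold at a time shows that $\|\Pi e_a\|$ and $\|\Pi De_b\|$ are $O_p(\sqrt p)$. By A2, $G_{ab}=e_a^{\mathrm T}De_b+o_p(\sqrt{nq})$.

Under the same conditioning, each fold's contribution to $e_a^{\mathrm T}(D-I_n\otimes W_0)e_b$ has variance $o_p(nq)$. Therefore

$$G_{ab}=e_a^{\mathrm T}(I_n\otimes W_0)e_b+\mu1_{\{a=b\}}+o_p(\sqrt{nq}),$$

where $\mu=\sum_i\operatorname{tr}\{(W_i-W_0)\Psi\}=o_p(nq)$. It follows that $G_{aa}/\{n\operatorname{tr}(W_0\Psi)\}\to1$ in probability and that $r^2=O_p\{1/(nq)\}$.

The term $\mu$ cancels in $G_{11}-G_{22}$. By Lyapunov's theorem this difference is asymptotically normal with mean zero and variance $4n\operatorname{tr}(W_0\Psi W_0\Psi)$. Now apply (A.1). ∎

Let $S^*$ be $S$ with $\tilde\Sigma$ replaced by the true training row covariance $\Sigma'$. Then $d'S^*$ is Wishart with scale $\Psi$ and $d'$ degrees of freedom. Since $E\|\Sigma'^{-1/2}\tilde\Sigma\Sigma'^{-1/2}-I\|_F^2\le Cp^2/(nq)$,

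$$\{1-o_p(1)\}S^*\preceq S\preceq\{1+o_p(1)\}S^*. \tag{A.2}$$

The law of $S$ does not depend on $\Sigma$. We also use strong convexity in the form

$$\operatorname{tr}(W\Psi)-\log|W\Psi|-q\ge\tfrac12\tau^2\|W-\Gamma\|_F^2,\qquad0\prec W\preceq I/\tau. \tag{A.3}$$

**Lemma 2.** Fix $k$ and $\lambda>\limsup2\log q/d'$. There is a $\delta>0$ with the following property. For each $\eta>0$, all but $o_p(q)$ blocks of $\hat{\mathcal P}$ are connected in the graph $\{jl:|\psi_{jl}|>\delta\}$ and satisfy $\|S_B-\Psi_B\|\le\eta$. Moreover,

$$F_\lambda(\hat{\mathcal P};\Psi)\le\min_{\mathcal P}F_\lambda(\mathcal P;\Psi)+o_p(q), \tag{A.4}$$

where the minimum is over partitions with blocks of size at most $k$.

*Proof.* By A1 the graph has bounded degree. Hence there are $O(q^r)$ sets $B$ of size at most $k$ with $r$ components $B_1,\ldots,B_r$. If such a set belongs to $\hat{\mathcal P}$, then splitting it cannot lower (3), so

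$$T_B(S):=\sum_i\log|S_{B_i}|-\log|S_B|\ge\lambda(r-1).$$

Fix $\lambda'$ strictly between $\limsup2\log q/d'$ and $\lambda$. By (A.2), with probability tending to one, every selected block with $r\ge2$ has $T_B(S^*)\ge\lambda'(r-1)$.

If the components were independent, $e^{-T_B(S^*)}$ would be a product of at most $k$ independent beta variables with parameters $d'/2-O(1)$ and $O(1)$ (Anderson 2003, sec. 9.3). The beta moment formula would then give $E\exp\{(1-\alpha)d'T_B(S^*)/2\}=O(1)$ for fixed $\alpha\in(0,1)$.

The actual covariance differs from this block diagonal one by at most $k\delta$ in norm. For $\delta$ small, the likelihood ratio therefore has $L^{1/\alpha}$ norm at most $e^{\alpha d'}$. Choosing first $\alpha$ and then $\delta$ small, Markov's and Hölder's inequalities give

$$P\{T_B(S^*)\ge\lambda'(r-1)\}\le Ce^{\alpha d'-(1-\alpha)^2d'\lambda'(r-1)/2}\le Cq^{-(1+c)(r-1)}.$$

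Thus only $o_p(q)$ selected blocks are disconnected. There are $O(q)$ connected sets, and $S_B^*-\Psi_B\to0$ in probability for each, uniformly in $B$. Markov's inequality and (A.2) prove the first assertion.

Next, $|S_B^*|/|\Psi_B|$ is a product of at most $k$ variables $\chi^2_{d'-i}/d'$. Since $\log q=O(d')$, a union bound gives $\max_{\#B\le k}\big|\log|S_B|\big|=O_p(1)$. Consequently $F_\lambda(\mathcal P;S)-F_\lambda(\mathcal P;\Psi)=o_p(q)$, both for $\hat{\mathcal P}$ and for any nonrandom partition with blocks of size at most $k$. This proves (A.4). ∎

### A.2 Tools for the Lower Bounds

Write $\Sigma_0=C_0C_0^{\mathrm T}$, with $C_0$ block upper triangular and leading block $A$. Put

$$\Sigma_t=C_0\operatorname{diag}(1+t,1-t,1,\ldots,1)C_0^{\mathrm T}.$$

By (A.1), $\zeta_t=\zeta_0+\operatorname{artanh}t$. Stack the matrices $C_0^{-1}X_i$ into a $d\times q$ matrix $Y$. Its rows are independent with covariances $(1+ta_r)\Psi$, where $n$ of the $a_r$ equal $1$, another $n$ equal $-1$, and the rest vanish.

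Fix $\epsilon\in(0,\tau)$ and let $\pi$ be a random permutation. At $t=0$, with column matrix $\Psi^\pi$, write

$$Y=U+\sqrt\epsilon\,Z. \tag{A.5}$$

Given $\pi$, the rows of $U$ are independent $N(0,\Psi^\pi-\epsilon I)$, and $Z$ is independent white noise.

Call a symmetric matrix $\Delta$ with $\|\Delta\|\le C$ *invisible* if $\langle\Delta^\pi,M\rangle=o_p(q)$ whenever $M$ is symmetric, $\|M\|\le1$, and $M$ is generated from $U$ by a possibly randomized rule.

**Lemma 3.** Let $\Delta$ be invisible and put $\Phi=\Psi+\Delta$. If $\kappa=q/\operatorname{tr}(\Gamma\Phi\Gamma\Phi)$ is bounded, then (ii) holds for $[\Psi]$ with this $\kappa$.

*Proof.* Fix $h$ and put $t=h\sqrt{\kappa/(nq)}$. Let $P_{h,\Phi}$ be the law of $Y$, averaged over $\pi$, when row $r$ has covariance $\Psi^\pi+ta_r\Phi^\pi$. The model (1) corresponds to $P_{h,\Psi}$. We show that these two laws merge in total variation, by applying the second moment method (Ingster and Suslina 2003) conditionally on $U$.

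Realize $P_{h,\Phi}$ in (A.5) by giving row $r$ of $Z$ covariance $I+ta_r\Phi^\pi/\epsilon$. Let $\Lambda_{\Phi^\pi}(Z)$ be the likelihood ratio against white noise. The likelihood ratio of $(U,Z)$ against $t=0$ is the average of $\Lambda_{\Phi^\pi}(Z)$ over the posterior of $\pi$ given $U$. For symmetric $M,M'$ of bounded norm, Gaussian integration gives

$$g(M,M'):=E_0\Lambda_M\Lambda_{M'}=|I-t^2MM'/\epsilon^2|^{-n}=\exp\left\{\frac{h^2\kappa\langle M,M'\rangle}{q\epsilon^2}\right\}+o(1)$$

uniformly.

Let $\pi'$ be a further draw from the posterior, independent of $\pi$ given $U$. The squared $L^2$ distance between the two likelihood ratios of $(U,Z)$ is

$$E\{g(\Phi^\pi,\Phi^{\pi'})-g(\Psi^\pi,\Phi^{\pi'})-g(\Phi^\pi,\Psi^{\pi'})+g(\Psi^\pi,\Psi^{\pi'})\}.$$

Invisibility gives $\langle\Delta^\pi,\Phi^{\pi'}\rangle=o_p(q)$ and $\langle\Delta^\pi,\Psi^{\pi'}\rangle=o_p(q)$. The integrand is bounded, so the distance tends to zero. Hence so does the total variation distance between $P_{h,\Phi}$ and $P_{h,\Psi}$.

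Now reveal $\pi$ in the family defined by $\Phi$. After a linear transformation, the data are independent normal variables with variances $1+ta_r\mu_j$, where the $\mu_j$ are the bounded eigenvalues of $\Gamma\Phi$. This family is locally asymptotically normal in $h$, with information $\kappa\sum_j\mu_j^2/q=1$. The Hájek–Le Cam theorem (van der Vaart and Wellner 1996, thm. 3.11.5) states that any statistics $V$ then satisfy

$$\sup_{\mathcal I\text{ finite}}\liminf_q\max_{h\in\mathcal I}E_h\ell(V-h)\ge E\ell\{N(0,1)\}.$$

Take $V=\sqrt{nq/\kappa}\,(\tilde\zeta-\zeta_0)$. Since $\ell$ is bounded and uniformly continuous, the bound transfers to $P_{h,\Psi}$ and the target $\zeta_t$. The supremum over $\pi$ is at least the average. ∎

Taking $\Delta=0$ shows that (ii) always holds with $\kappa=1$.

To verify invisibility, divide the columns into *units* of bounded size. For a matrix $M$, let $M_\circ$ retain the entries within units, and put $M_\times=M-M_\circ$. Let $\mathcal G$ be the group of permutations that map units onto units and preserve $\Psi_\circ$. Take $\pi$ uniform on $\mathcal G$.

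Choose a constant $b>0$ with $b\|\Delta_\times\|\le1/2$. Let $P$ be the law of $d$ independent $N(0,\Psi-\epsilon I)$ rows together with one independent auxiliary row $\xi\sim N(0,I+b\Delta_\times)$. Let $Q$ be the product of its marginals on the units, and put $L=dP/dQ$. Note that $Q$ is $\mathcal G$-invariant.

**Lemma 4.** Let $\mathcal G\supseteq\mathcal H_0\supseteq\cdots\supseteq\mathcal H_N$ be groups. Let $f_j>0$ be an $\mathcal H_j$-invariant function, and let $\bar f_j$ be its average over $\mathcal H_{j-1}$. Suppose that $E\Delta_\circ^\pi=0$, that $\max_{g\in\mathcal H_0}\|\Delta_\circ^g-\Delta_\circ\|\to0$, and that

$$E_P\log\frac{L}{\prod_jf_j}+\sum_jE_P\log\bar f_j\le o(q). \tag{A.6}$$

Then $\Delta$ is invisible.

The sequential bound (A.6) is in the spirit of Radhakrishnan (1997). Its terms will be estimated by soft-covering arguments, which go back to Wyner (1975).

*Proof.* Let $\bar P$ and $\bar L$ be the $\mathcal H_0$-averages of $P$ and $L$. Averaging successively over $\mathcal H_{N-1},\ldots,\mathcal H_0$ shows that $\phi=\prod_jf_j/\bar f_j$ has $\mathcal H_0$-average one. Thus $\bar L\phi$ is a probability density relative to $Q$, and $E_P\log(\bar L\phi)\le E_P\log L$. By (A.6), $\mathrm{KL}(\bar P,Q)=E_P\log\bar L=o(q)$.

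Write $\pi=\sigma g$, with $\sigma$ and $g$ independent and uniform on $\mathcal G$ and $\mathcal H_0$. Generate $(U,\xi)$ by applying $\pi$ to a draw from $P$, and then generate $M$ from $U$. Call the resulting law of $(\sigma,U,\xi,M)$ $P_1$. Let $Q_1$ be the law obtained when $(U,\xi)$ is instead drawn from $Q$, independently of $\sigma$. Then $\mathrm{KL}(P_1,Q_1)=\mathrm{KL}(\bar P,Q)=o(q)$.

Under $Q_1$, both $\xi\sim N(0,I)$ and $\sigma$ are independent of $M$. For fixed $\eta>0$, each of

$$\xi M\xi^{\mathrm T}-\operatorname{tr}M\qquad\text{and}\qquad\langle\Delta_\circ^\sigma,M\rangle$$

exceeds $\eta q$ in absolute value with $Q_1$-probability at most $2e^{-cq}$. For the first this is a chi-squared bound. The second has conditional mean zero, and we expose $\sigma$ one unit at a time. Two choices at any step can be coupled to differ on at most two units, so the increments are bounded and Azuma's inequality applies.

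The inequality

$$P_1(\mathcal E)\le\frac{\mathrm{KL}(P_1,Q_1)+\log2}{\log\{1/Q_1(\mathcal E)\}} \tag{A.7}$$

now shows that both statistics are $o_p(q)$ under $P_1$. Under $P_1$, the first equals $b\langle\Delta_\times^\pi,M\rangle+O_p(\sqrt q)$ and the second equals $\langle\Delta_\circ^\pi,M\rangle+o(q)$. ∎

### A.3 Proofs of the Theorems

*Proof of Theorem 1.* Put $\kappa=\operatorname{tr}(\Psi^2)/q$. Lemma 1 with $W_0=I$ gives (i). For (ii), take $\Phi=\Psi^2/\kappa$, so that $\operatorname{tr}(\Gamma\Phi\Gamma\Phi)=q/\kappa$. By Lemma 3 it suffices to show that $\Delta=\Phi-\Psi$ is invisible.

Use singleton units. Since $\operatorname{tr}\Delta=0$, we have $E\Delta_\circ^\pi=0$. Color the columns by rounding $\Delta_{jj}$ to a multiple of $1/\log q$, which uses $O(\log q)$ colors. Order them as in A3, and let $\mathcal H_j$ consist of the color-preserving permutations fixing $1,\ldots,j$. Only (A.6) remains to be checked.

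Rescale the entries $y_{rl}$ of a draw from $P$ to unit variance. Because $\Psi-\epsilon I\succeq(1-\epsilon/\tau)\Psi$, the successive conditional variances in the first $d$ rows are at least $v'=(1-\epsilon/\tau)v$. In the last row they are at least $1/2$. By (5), $d=O(\log q)$, and we may choose small $\epsilon,\alpha,\delta>0$ such that for large $q$,

$$\{v'^{-\alpha/2}(1-\alpha^2)^{-1/2}\}^d\le q^{\alpha(1-2\delta)}. \tag{A.8}$$

Let $\mathcal K_\rho$ be the standard bivariate normal density with correlation $\rho$, divided by the product of its marginals. Under independence,

$$E\mathcal K_\rho\mathcal K_{\rho'}=(1-\rho\rho')^{-1},\qquad E\mathcal K_\rho^{1+\alpha}=(1-\rho^2)^{-\alpha/2}(1-\alpha^2\rho^2)^{-1/2}. \tag{A.9}$$

Fix $j$. Let $x_r$ be the conditional mean of $y_{rj}$ given its predecessors, scaled to unit variance, and omit any row where this mean vanishes. For $l\ge j$, put

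$$\rho_{rl}=E(x_ry_{rl}),\qquad f_{jl}=\prod_r\mathcal K_{\rho_{rj}}(x_r,y_{rl}).$$

Take $f_j=f_{jj}$. Then $\prod_jf_j=L$, and $\bar f_j$ is the average of $f_{jl}$ over the set $C_j$ of indices $l\ge j$ having the color of $j$.

Since $x_r$ involves only predecessors of $l$, we have $1-\rho_{rl}^2\ge v'$ for $r\le d$, and $1-\rho_{rl}^2\ge1/2$ in the last row. Hölder's inequality, (A.8) and (A.9) give

$$Ef_{jl}^\alpha\le Cq^{\alpha(1-2\delta)}.$$

Also $\sum_l\rho_{rl}^2\le C$, because each row has a correlation matrix of bounded norm. There are only two row distributions, so at most $C\log^4q$ indices have $\max_r|\rho_{rl}|>\log^{-2}q$. Call these indices exceptional. For the others, (A.9) gives $Ef_{jl}\le1+o(1)$ uniformly.

Suppose $\#C_j\ge q^{1-\delta}$, and write $\bar f_j=T_1+T_2$, with $T_2$ the exceptional part. Then $ET_1\le1+o(1)$ and $ET_2^\alpha\le Cq^{-\alpha\delta}\log^4q$. For every $\eta>0$,

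$$E\log\bar f_j\le\log(ET_1+\eta)+\alpha^{-1}\eta^{-\alpha}ET_2^\alpha,$$

because $T_1+T_2\le(T_1+\eta)(1+T_2/\eta)$ and $\log(1+x)\le x^\alpha/\alpha$. Hence $E\log\bar f_j\le o(1)$ uniformly over these $j$.

There are $O(q^{1-\delta}\log q)$ other values of $j$. Each has $E\log\bar f_j\le\alpha^{-1}\log\sum_lEf_{jl}^\alpha=O(\log q)$. This proves (A.6). ∎

*Proof of Theorem 2.* Only (i) needs proof. Put $\iota=\log(1/v)$. By (6), we may choose $K$ and $\lambda$ with $\limsup2\log q/d'<\lambda<\iota$.

Condition A3 gives $\log|\Psi_B|\ge-\iota(\#B-1)$ for every nonempty $B$. Given $\eta>0$, choose $k$ from A4. By (A.4),

$$-(\iota-\lambda)(q-\#\hat{\mathcal P})\le F_\lambda(\hat{\mathcal P};\Psi)\le-(\iota-\lambda)q+\eta q+o_p(q).$$

Thus $\#\hat{\mathcal P}\le\eta q/(\iota-\lambda)+o_p(q)$. Substituting this into the upper bound and using $\log|\Psi|\ge-\iota q$ gives

$$\sum_{B\in\hat{\mathcal P}}\log|\Psi_B|-\log|\Psi|\le C\eta q+o_p(q),$$

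with $C$ independent of $\eta$ and $k$.

The left side is the left side of (A.3) at $W=\bigoplus_B\Psi_B^{-1}$. By Lemma 2, $\|\hat W-W\|_F^2=o_p(q)$. Therefore $\|\hat W-\Gamma\|_F^2\le C\eta q+o_p(q)$, uniformly in $\Sigma$ and the labeling. Let $\eta\to0$, and correspondingly $k\to\infty$, sufficiently slowly. Lemma 1 with $W_0=\Gamma$ completes the proof. ∎

*Proof of Theorem 3.* Write $\mathcal P=\mathcal P_\theta$, and let $w$ attain the maximum in (7). The first-order condition is

$$\langle RwR-R,u\rangle=0\qquad\text{for all }u\in\mathcal W_\theta. \tag{A.10}$$

Hence the maximum equals $\operatorname{tr}(wR)=\operatorname{tr}(wRwR)$. It is positive because $I\in\mathcal W_\theta$. Put $\kappa=k/\operatorname{tr}(wR)$, which equals $\kappa(I_m\otimes w)$.

For (i), choose $\lambda>\theta$ so close to $\theta$ that $\mathcal P$ remains the unique minimizer. Choose $K$ with $\theta K/(K-1)<\lambda$. By Lemma 2, all but $o_p(q)$ selected blocks lie within one cluster. Splitting the others into singletons changes $F_\lambda(\cdot\,;\Psi)$ by $o_p(q)$. Each cluster that is then partitioned differently from $\mathcal P$ contributes at least a fixed positive excess. By (A.4), there are $o_p(q)$ such clusters.

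For each selected block $B$, find the block $B'\in\mathcal P$ of equal size, and the bijection from $B'$ to $B$, that bring $R_{B'}$ closest to $S_B$. Give $B$ the correspondingly relabeled weight $w_{B'}$, or zero if no block has that size. There are finitely many candidates, so by Lemma 2 all but $o_p(q)$ of these bijections preserve the true correlations. The definition of $\mathcal W_\theta$ gives $\|\hat W-I_m\otimes w\|_F^2=o_p(q)$, and Lemma 1 applies.

For (ii), take $\Phi=I_m\otimes RwR$, so that $\operatorname{tr}(\Gamma\Phi\Gamma\Phi)=q/\kappa$. We apply Lemma 4 to $\Delta=\Phi-\Psi$, with the copies of the blocks of $\mathcal P$ as units.

The matrix $E\Delta_\circ^\pi$ is $\mathcal G$-invariant and vanishes between units. It therefore equals $I_m\otimes u$ for some $u\in\mathcal W_\theta$. Averaging is an orthogonal projection, so its squared Frobenius norm is $\langle\Delta,I_m\otimes u\rangle$, which is zero by (A.10).

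Let $\mathcal H_0$ permute the $m$ copies of each block, separately for each of the $r=\#\mathcal P$ blocks. This group fixes $\Delta_\circ$. Let $\mathcal H_j$ be its subgroup fixing the first $j$ clusters.

For nonempty $\mathcal A\subseteq\mathcal P$, let $L_{\mathcal A}$ be the joint density under $P$ of these units in one cluster, divided by the product of their marginals. If $\#\mathcal A\ge2$, merging the blocks in $\mathcal A$ strictly increases $F_\theta$. Thus

$$\tfrac12\Big(\sum_{B\in\mathcal A}\log|R_B|-\log|R_{\cup\mathcal A}|\Big)<\tfrac12\theta(\#\mathcal A-1).$$

For small $\epsilon$ this persists with $R-\epsilon I$ in place of $R$. The left side is then the mean contribution to $\log L_{\mathcal A}$ of each of the first $d$ rows. The auxiliary row adds a single Gaussian quadratic polynomial. Since $d\theta/2\sim\log m$, Chernoff's bound gives a $\delta>0$ for which the event

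$$\mathcal T=\{L_{\mathcal A}\le m^{(1-2\delta)(\#\mathcal A-1)}\text{ for all }\mathcal A\}$$

has probability at least $1-Cm^{-c}$.

Let $f_j$ be $L_{\mathcal P}1_{\mathcal T}+1/m$, evaluated at cluster $j$. By Cauchy–Schwarz, the first term of (A.6) is at most

$$mE\{1_{\mathcal T^c}\log^+(mL_{\mathcal P})\}=O(m^{1-c/2}\log m)=o(q).$$

Put $b_j=m-j+1$. The function $\bar f_j$ averages $f_j$ over the $b_j^r$ ways to choose one copy of each block from the last $b_j$ clusters. Suppose a choice draws on $g$ distinct clusters, dividing $\mathcal P$ into $\mathcal A_1,\ldots,\mathcal A_g$. The mean of $L_{\mathcal P}1_{\mathcal T}$ at this choice is

$$E_Q\Big(L_{\mathcal P}1_{\mathcal T}\prod_{i=1}^gL_{\mathcal A_i}\Big)\le m^{(1-2\delta)(r-g)}.$$

Such choices form a fraction $O(b_j^{g-r})$ of the total. When $b_j\ge m^{1-\delta}$, it follows that $E\bar f_j\le1+O(m^{-\delta})$, and so $E\log\bar f_j\le Cm^{-\delta}$. For the remaining $O(m^{1-\delta})$ indices, use $\bar f_j\le m^r$. This proves (A.6), and Lemma 3 gives (ii). ∎

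*Proof of Theorem 4.* Suppose first that $s\log q=o(d)$. By Cauchy–Schwarz, $\Gamma$ is feasible in (4). The entries of $S^*-\Psi$ are uniformly $O_p(\sqrt{\log q/d})$. By (A.2), $\langle S-S^*,W\rangle=o_p(q)$ uniformly over feasible $W$. Optimality of $\hat W$ and (A.3) give

$$\tfrac12\tau^2\|\hat W-\Gamma\|_F^2\le\langle\Psi-S,\hat W-\Gamma\rangle\le O_p\big(q\sqrt{s\log q/d}\big)+o_p(q)=o_p(q).$$

Lemmas 1 and 3 prove the first assertion.

Otherwise, pass to a subsequence on which $d\le Cs\log q$. We construct a prior on $\mathcal C_s$. Form $s$ left groups and $s$ right groups, each of $m=\lfloor q/(2s)\rfloor$ columns. Join each left group to each right group by an independent uniform perfect matching. The resulting graph has $N=s^2m$ edges, with $sq/4\le N\le sq/2$.

Every $s$-regular bipartite graph has a signed adjacency matrix $J$ with $\|J\|\le2\sqrt s$ (Marcus, Spielman, and Srivastava 2015). Choose one for each graph, and give unused columns zero entries. For a small constant $a>0$, put

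$$\Gamma_1=I+aJ/\sqrt s,\qquad D=\operatorname{diag}(\Gamma_1^{-1}),\qquad\Gamma=D^{1/2}\Gamma_1D^{1/2}.$$

Then $\Psi=\Gamma^{-1}$ is a correlation matrix with $\|\Psi-I\|\le Ca$, and it belongs to $\mathcal C_s$. Since $D\succeq I$, each edge has $|\gamma_{jl}|\ge a/\sqrt s$.

Decompose $Y$ as in (A.5) with $\epsilon=\tau/2$, and put $\bar\Gamma=E(\Gamma\mid U)$. Comparison with white noise bounds the mutual information between the graph and $U$ by $Ca^2dq$.

Estimate the graph by thresholding $|\bar\gamma_{jl}|$ at $a/(2\sqrt s)$. If $\|\Gamma-\bar\Gamma\|_F^2\le a^2N/(4s)$, at most $N/2$ pairs are misclassified. The estimate then has at most $2N$ edges, of which at least $N/2$ are correct.

Any $j$ specified edges are all present with prior probability at most $(e/m)^j$. If the graph were independent of $U$, such an estimate would therefore occur with probability at most $4^N(e/m)^{N/2}\le e^{-csq\log q}$. By (A.7), its actual probability is at most $1/2$ for $a$ small and $q$ large. Hence

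$$E\|\Gamma-\bar\Gamma\|_F^2\ge cq. \tag{A.11}$$

Suppose an estimator satisfies (i) with $\kappa=1$. Define

$$V=\sqrt{nq}\,(\hat\zeta-\zeta_0),\qquad V_0=\frac1{2\sqrt{nq}}\sum_ra_rY_r\Gamma Y_r^{\mathrm T},$$

so that $V_0$ is the normalized score for $t$. Along any sequence in $\mathcal C_s$, Le Cam's third lemma shows that every joint limit $(V',V_0')$ at $t=0$ satisfies $E\{V'\exp(hV_0'-h^2/2)\}=h$ for all $h$. Differentiating gives $EV'V_0'=1$. Both variables are standard normal, so they are equal. Thus $V-V_0\to0$ in probability uniformly over $\mathcal C_s$, and hence under the prior.

Finally, put

$$T=\frac1{2\sqrt{nq}}\sum_ra_rZ_r(\Gamma-\bar\Gamma)Z_r^{\mathrm T}.$$

Since $E(T\mid U,Z)=0$, $T$ is orthogonal to every bounded function of $V$. Also $ET^2=O(1)$ and $EV_0^4=O(1)$. Truncate $V$ and $V_0$ at a common level, let $q\to\infty$, and then let the level increase. This gives $ETV_0\to0$.

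On the other hand, conditioning on $(\Gamma,U)$ and using $\sum_ra_r=0$ and $\sum_ra_r^2=2n$ gives

$$ETV_0=\frac\epsilon qE\langle\Gamma,\Gamma-\bar\Gamma\rangle=\frac\epsilon qE\|\Gamma-\bar\Gamma\|_F^2.$$

By (A.11) this is bounded away from zero, a contradiction. ∎
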